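# A dual of the rectangle-segmentation problem for tensor powers of binary matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study decompositions of the Cartesian powers of a rectilinear polygon into boxes. A product of optimal rectangle decompositions need not be optimal: there is a polygon which needs 6 rectangles and whose $2k$-th power needs exactly $33^k$ boxes. We show that, for every polygon, the exponential growth rate of the linear relaxation is the supremum of the values of a one-parameter family of convex programs on the polygon itself. The same formula holds for fractional partitions of the powers of any finite set system that contains the singletons.

MSC: 90C27, 90C46, 05B45

## 1 Introduction

The 1-entries of a binary matrix form a rectilinear polygon $P$, and the rectangle segmentation problem asks for a partition of $P$ into few rectangles. Answering a question of Engel [5], Kalinowski [8] showed that its linear relaxation has no integrality gap. We ask what happens for the tensor powers of the matrix, whose 1-entries form the sets $P^k$. Is the product of $k$ optimal decompositions optimal, and if not, how fast does the optimal value of the relaxation grow?

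For a polygon without chords, all rectangle sums of the dual solution in [8] lie in $\{0,\pm1\}$. Its tensor powers therefore remain feasible, and the product decomposition is optimal. We show that this fails in general, already for polygons without holes. Our main result is that the growth rate of the relaxation equals
$$\sup_{0\leqslant\eta<1}\ \max\bigl\{y(P)\ :\ \mu\geqslant0,\ \ \mu(P)=y(P),\ \ |y(R)|\leqslant\mu(R)^\eta\text{ for all rectangles }R\subseteq P\bigr\},$$
where $y$ and $\mu$ are weightings of the cells of $P$. For certain crosses this dual also gives the exact integer optimum in all even powers, with growth rates such as $\sqrt{33}$. Whether the integer problem and its relaxation have the same growth rate for every polygon remains open.

For covering problems the situation is classical: the fractional covering number is multiplicative, and it is the growth rate of the covering number [10]. For partitions, savings over the product construction were found for other set systems in [3, 9]. The closest earlier work is by Ghosal and Karrenbauer [6], who showed that the fractional biclique partition number is not multiplicative and bounded its growth rate from below by the fractional covering number. In [13], dual solutions for the powers of one $3\times3$ matrix are built from two fixed matrices, an approach related to our Lemma 1. Those papers also allow parts that are not products, so their limit is a different one. We know of no earlier formula for the growth rate of fractional partitions into products.

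## 2 Notation and problem formulation

Let $P\neq\emptyset$ be the set of positions of the 1-entries, called *cells*, and let $\mathcal S$ be the set of rectangles $[i_1,i_2]\times[j_1,j_2]\subseteq P$. For a function $t$ on a finite set we write $t(R)=\sum_{p\in R}t_p$ and $\|t\|=\sum_p|t_p|$. Logarithms are natural, and $0^0=1$. The *boxes* in $P^k$ are the sets $R_1\times\dots\times R_k$ with $R_i\in\mathcal S$. We consider two problems.

**BSP.** Partition $P^k$ into the smallest possible number $\pi(P^k)$ of boxes.

**BSP-Relax.** Give the boxes weights $x_B\geqslant0$ with $\sum_{B\ni p}x_B=1$ for all $p\in P^k$, such that the total weight is minimal. The minimum is denoted by $\pi^*(P^k)$.

**Theorem 1** ([8])**.** *We have $\pi^*(P)=\pi(P)$.*

Both quantities are submultiplicative in $k$. In particular, the limit
$$\rho^*(P)=\lim_{k\to\infty}\pi^*(P^k)^{1/k}=\inf_k\pi^*(P^k)^{1/k}$$
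exists.

If $z:P^k\to\mathbb R$ satisfies $z(B)\leqslant1$ for all boxes, then $\pi^*(P^k)\geqslant z(P^k)$. For $k=1$ this is the problem **RSP-Dual** of [8]. The tensor square of a feasible $z$ can be infeasible, because two negative rectangle sums can have a large product. We therefore control the rectangle sums by a second, nonnegative function. For $0\leqslant\eta<1$, let **Dual($\eta$)** be the convex program
$$\begin{aligned}
|y(R)|&\leqslant\mu(R)^\eta&&\text{for }R\in\mathcal S,\\
\mu_p&\geqslant0&&\text{for }p\in P,\\
\mu(P)=y(P)&\to\max.
\end{aligned}$$
Since single cells are rectangles, the feasible set is compact. Let $D_\eta(P)$ be the optimal value. A unit mass on one cell shows that $D_\eta(P)\geqslant1$.

The inequalities are invariant under $(y,\mu)\mapsto(\pm s^\eta y,s\mu)$ for $s>0$, and for $\eta=0$ the choice of $\mu\geqslant0$ does not affect them. Hence every pair that satisfies the inequalities also satisfies
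$$|y(P)|\leqslant D_\eta(P)^{1-\eta}\mu(P)^\eta.\tag{1}$$

**Lemma 1.** *For all $k$ and $\eta$ we have $\pi^*(P^k)\geqslant D_\eta(P)^k$.*

*Proof.* Let $(y,\mu)$ be optimal. For every box $B$,
$$y^{\otimes k}(B)\leqslant\mu^{\otimes k}(B)^\eta\leqslant1-\eta+\eta\,\mu^{\otimes k}(B).$$
So $z=(y^{\otimes k}-\eta\mu^{\otimes k})/(1-\eta)$ satisfies $z(B)\leqslant1$, and $z(P^k)=D_\eta(P)^k$. $\square$

## 3 The case of crosses

Let $m\geqslant n\geqslant2$. The *cross* $T=T_{m,n}$ is the union of the bars
$$\{i\}\times[1-i,\,n+i]\quad(1\leqslant i\leqslant m)\qquad\text{and}\qquad[1-j,\,m+j]\times\{j\}\quad(1\leqslant j\leqslant n).$$
It consists of the centre $C=[1,m]\times[1,n]$, the union $H$ of $2m$ horizontal arms, and the union $V$ of $2n$ vertical arms. The sets $\bar H=H\cup C$ and $\bar V=V\cup C$ consist of $m$ and $n$ bars, respectively.

**Lemma 2.** *For $k\geqslant2$,*
$$\pi(T^k)\leqslant(m+2n)^k-\tfrac12(2n)^k+m^k+\sum_{i=2}^km^{i-2}(2n)^{k-i}.$$

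*Proof.* The partition $T=\bar H\cup V$ gives a partition of $T^k$ into $(m+2n)^k$ boxes. Of these, $m^i(2n)^{k-i}$ form the block $Z_i=\bar H^i\times V^{k-i}$. We repartition $Z_0\cup\dots\cup Z_k$ into the following sets.

| set | range | number of boxes |
|---|---|---|
| $U_0=\bar V\times V^{k-1}$ | | $\frac12(2n)^k$ |
| $U_i=\bar H^{i-1}\times H\times\bar V\times V^{k-i-1}$ | $1\leqslant i<k$ | $m^i(2n)^{k-i}$ |
| $U_k=\bar H^{k-1}\times H$ | | $2m^k$ |
| $W_i=\bar H^{i-2}\times C\times C\times V^{k-i}$ | $2\leqslant i\leqslant k$ | $m^{i-2}(2n)^{k-i}$ |

For $i\geqslant2$, split the last two factors $\bar H\times\bar H$ of $Z_i$ into $\bar H\times H$, $H\times C$ and $C\times C$. The three parts go to $U_i$, $U_{i-1}$ and $W_i$. The parts $H\times V^{k-1}$ and $C\times V^{k-1}$ of $Z_1$ go to $U_1$ and $U_0$, and $Z_0$ goes to $U_0$. These parts fill the listed sets exactly, and comparing the counts gives the bound. $\square$

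For $k=2$ this is the familiar pinwheel partition of a $3\times3$ array. For the lower bounds, call the two end cells of each bar its *tips*. A rectangle in $T$ that contains a horizontal tip has all its rows in $[1,m]$, so it contains no vertical tip. It cannot contain two tips on the same side, because the arms there have different lengths. Thus it contains at most two tips, and if it contains two, then it contains a whole row of $C$. The corresponding statements hold for vertical tips and columns.

**Lemma 3.** *Let $0<\eta<1$, and let $a,b,a',b'\geqslant0$ satisfy*
$$b\leqslant a^\eta,\qquad2b-\tfrac1m\leqslant\bigl(2a+\tfrac1m\bigr)^\eta,\qquad b'\leqslant(a')^\eta,\qquad2b'-\tfrac1n\leqslant\bigl(2a'+\tfrac1n\bigr)^\eta.$$
*If $2ma+2na'+1=2mb+2nb'-1=\lambda$, then $D_\eta(T)\geqslant\lambda$.*

*Proof.* Let $(\mu_p,y_p)$ be $(a,b)$ on the horizontal tips, $(a',b')$ on the vertical tips, $(\frac1{mn},-\frac1{mn})$ on $C$, and $(0,0)$ elsewhere. Then $\mu(T)=y(T)=\lambda$.

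For a rectangle $R$ put $\gamma=\mu(R\cap C)\leqslant1$. We have $-y(R)\leqslant\gamma\leqslant\gamma^\eta\leqslant\mu(R)^\eta$. The inequality $y(R)\leqslant\mu(R)^\eta$ is clear if $R$ contains no tip. For one or two horizontal tips it follows from the first or second hypothesis, since two tips force $\gamma\geqslant1/m$. Vertical tips are treated in the same way. $\square$

**Theorem 2.** *Let $m\geqslant n\geqslant2$.*

1. *We have $\pi(T_{m,n})=m+2n$.*
2. *For all $k$ we have $\pi(T_{n,n}^{2k})=\pi^*(T_{n,n}^{2k})=(8n^2+1)^k$.*
3. *The equality $\pi(T_{m,n}^k)=(m+2n)^k$ holds for all $k$ if and only if $m\geqslant2n$.*

*Proof.* 1. The partition $\bar H\cup V$ gives the upper bound. Put $z=-1/m$ on $C$, $z=(m+n)/(2m)$ on the horizontal tips, $z=1$ on the vertical tips, and $z=0$ elsewhere. All rectangle sums are at most 1, and $z(T)=m+2n$.

2\. Lemma 2 gives $\pi(T^2)\leqslant8n^2+1$, and hence the upper bound. Put
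$$\lambda=\sqrt{8n^2+1},\qquad a=a'=\frac{\lambda-1}{4n},\qquad b=b'=\frac{\lambda+1}{4n}.$$
As $n\geqslant2$, we have $0<a<b<1$, so $b=a^\eta$ for some $\eta\in(0,1)$. From $2ab=1$ we get $2b-\frac1n=2a=\frac1b$ and $2a+\frac1n=2b=\frac1a$. So all hypotheses of Lemma 3 hold with equality, and Lemma 1 gives the lower bound.

3\. If $m<2n$, the sum in Lemma 2 is at most $(2n)^{k-1}/(2n-m)\leqslant(2n)^{k-1}$. Hence
$$\pi(T^k)-(m+2n)^k\leqslant m^k-(n-1)(2n)^{k-1},$$
which is negative for large $k$.

If $m\geqslant2n$, we apply Lemma 3 with $a=\frac{m-1}{2m}$, $b=\frac{m+1}{2m}$, $a'=b'=1$, $\lambda=m+2n$ and $\eta=\log b/\log a$. Only the fourth inequality needs an argument. Since $2-\frac1n\leqslant4a$ and $2+\frac1n\geqslant4b$, it suffices to show $4a\leqslant(4b)^\eta$. With $\alpha=-\log(1-\frac1m)$ and $\beta=\log(1+\frac1m)<\alpha$, we have
$$\eta\log4b=\frac{\log^22-\beta^2}{\log2+\alpha}\geqslant\log2-\alpha=\log4a.\qquad\square$$

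*Remark.* The indicator function of $T_{n,n}$ is the sum of those of its $2n$ bars minus that of $C$. So every optimal solution $z$ of **RSP-Dual** has $z(C)\leqslant-n$. Consequently the identity in [8, Lemma 4], which would bound all rectangle sums from below by a constant, cannot hold as stated for all polygons. Feasibility there requires only the upper bound 1, and we do not use that lemma.

## 4 The general case

We now show that Lemma 1 is asymptotically sharp. The proof uses only that $\mathcal S$ is a family of nonempty subsets of $P$ containing the singletons. In the first subsection we construct a cheap weighting that satisfies the constraints of **BSP-Relax** approximately. In the second we remove the error without making any weight negative.

Put $r=|\mathcal S|$ and $c_0=\log\sup_\eta D_\eta(P)\geqslant0$. Let $\Delta$ be the set of probability distributions on $\mathcal S$. The *type* of a box $R_1\times\dots\times R_k$ is the empirical distribution of its factors. We use the following known facts.

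**Types** (see [4, Chapter 11])**.** For given $k$ there are at most $(k+1)^r$ types, and at least $(k+1)^{-r}\prod_R\tau_R^{-k\tau_R}$ boxes of each type $\tau$. By Hoeffding's inequality, the empirical distribution of $k$ independent samples from a law on at most $r$ points is within distance $\theta$ of that law with probability at least $1-2^re^{-k\theta^2/2}$.

**Minimax** ([12])**.** Let $X$ and $Y$ be convex subsets of Euclidean spaces, with $X$ compact. If $f:X\times Y\to\mathbb R$ is continuous, concave in the first argument and convex in the second, then $\max_X\inf_Yf=\inf_Y\max_Xf$.

**Extension** (see [7, Sections 2.5 and 7.4])**.** Let $\Omega\subseteq\mathbb C^r$ be a logarithmically convex complete Reinhardt domain, and let $L$ be a complex linear subspace. Then $\Omega$ is a domain of holomorphy, so by Cartan's theorem every holomorphic function on $L\cap\Omega$ extends holomorphically to $\Omega$.

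### 4.1 Definition of an approximate solution

We introduce a variable $w_R$ for each $R\in\mathcal S$, and write $w^u=\prod_Rw_R^{u_R}$ and $|w|=(|w_R|)_R$. For $t\in\mathbb C^P$ put $\hat t=(t(R))_{R\in\mathcal S}$.

**Definition 1.** A homogeneous polynomial $G(w)$ of degree $k$ is *exact* if its coefficients are nonnegative and $G(\hat t)=t(P)^k$ for all $t\in\mathbb C^P$.

A feasible solution of **BSP-Relax** gives the exact polynomial $\sum_Bx_Bw_{R_1}\cdots w_{R_k}$. Conversely, given an exact $G$, spread the coefficient of $w^{k\tau}$ evenly over the boxes of type $\tau$. The total weight at $(p_1,\dots,p_k)$ is then symmetric in the $p_i$, and comparing coefficients in $G(\hat t)=t(P)^k$ shows that it is 1. Hence
$$\pi^*(P^k)\leqslant G(1,\dots,1)\qquad\text{for every exact }G\text{ of degree }k.\tag{2}$$
The exact linear forms $x=\sum_Rx_Rw_R$ are the fractional partitions of $P$.

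For $\tau\in\Delta$ let
$$h(\tau)=\min_\mu\sum_R\tau_R\log\frac1{\mu(R)},$$
where $\mu$ ranges over the probability distributions on $P$, and terms with $\tau_R=0$ are omitted. The function $h$ is nonnegative and concave. Restricting to those $\mu$ with all entries at least $\theta/|P|$ makes it Lipschitz, and increases it by at most $-\log(1-\theta)$. So $h$ is continuous, and it equals the infimum over positive $\mu$.

For $c\geqslant0$ put
$$\Phi_c(w)=\max_{\tau\in\Delta}\ e^{\min\{h(\tau),c\}}\,|w|^\tau.$$
The next lemma is the only place where the dual problem enters.

**Lemma 4.** *For $t\in\mathbb C^P$ and $c\geqslant c_0$ we have $|t(P)|\leqslant\Phi_{c_0}(\hat t)\leqslant\Phi_c(\hat t)\leqslant\|t\|$.*

*Proof.* We may assume $t\neq0$ and $t(P)\geqslant0$. The second inequality is clear, and the third follows by taking $\mu=|t|/\|t\|$ in the definition of $h$.

For the first, let $\tau$ range over the distributions supported on $\{R:t(R)\neq0\}$. Let $\nu$ range over the positive functions on $P$ with $\nu(P)<1$, and write $\nu=\eta\mu$ with $\eta=\nu(P)$. The function
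$$f(\tau,\nu)=(1-\eta)c_0+\sum_R\tau_R\log\frac{|t(R)|}{\mu(R)^\eta}$$
is affine in $\tau$. It is convex in $\nu$, because $-\eta\log\mu(R)=\nu(P)\log(\nu(P)/\nu(R))$. Since $\inf_\eta\bigl((1-\eta)c_0+\eta h\bigr)=\min\{h,c_0\}$, we obtain
$$\log\Phi_{c_0}(\hat t)=\max_\tau\inf_\nu f=\inf_\nu\max_\tau f.$$
For fixed $\nu$ put $s=\max_R|t(R)|/\mu(R)^\eta$. Applying (1) to $y=\operatorname{Re}t/s$ gives $t(P)\leqslant se^{(1-\eta)c_0}=\exp\max_\tau f$. $\square$

The first part of the following lemma is the optimality condition for log-optimal portfolios [4, Chapter 16].

**Lemma 5.**

1. *If $\mu$ attains the minimum in $h(\tau)$, there is an exact linear form $x$ with $x_R\mu(R)=\tau_R$ for all $R$.*
2. *For every positive distribution $\mu$ on $P$ there is an exact linear form $x$ such that the distribution $\tau=(x_R\mu(R))_R$ satisfies $h(\tau)\leqslant c_0$.*

*Proof.* 1. Put $x_R=\tau_R/\mu(R)$ if $\tau_R>0$, and $x_R=0$ otherwise. Moving $\mu$ towards the unit mass at $p$ cannot decrease the objective, so $\sum_{R\ni p}x_R\leqslant1$. The $\mu$-average of these sums is 1, so equality holds whenever $\mu_p>0$. For the cells with $\mu_p=0$ we obtain equality by increasing $x_{\{p\}}$, which changes no product $x_R\mu(R)$.

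2\. Lemma 4 with $t=\mu$ gives a $\tau$ with
$$\min\{h(\tau),c_0\}\geqslant\sum_R\tau_R\log\frac1{\mu(R)}\geqslant h(\tau).$$
So $h(\tau)\leqslant c_0$, and $\mu$ attains the minimum in $h(\tau)$. Now apply the first part. $\square$

**Lemma 6.** *Let $c\geqslant c_0$ and $\varepsilon>0$. There is a $\delta>0$ such that for all large $k$ there is a homogeneous polynomial $g_k=\sum_\tau g_{k,\tau}w^{k\tau}$ of degree $k$ with*
$$\tfrac12(k+1)^{-2r}e^{k\min\{h(\tau),c\}}\leqslant g_{k,\tau}\leqslant2e^{k\min\{h(\tau),c+2\varepsilon\}}\qquad\text{for all types }\tau,\tag{3}$$
$$|g_k(\hat t)-t(P)^k|\leqslant e^{-\delta k}\|t\|^k\qquad\text{for all }t\in\mathbb C^P.\tag{4}$$

*Proof.* To *apply* an exact linear form $x$ to a cell $p$ means to choose a set $R\ni p$ with probability $x_R$. Suppose that we apply forms successively to the coordinates of $(p_1,\dots,p_k)$, where the form used for $p_i$ depends only on $R_1,\dots,R_{i-1}$. The probability of obtaining a box $B$ is then the same for all points of $B$. These probabilities are feasible for **BSP-Relax**, so every such strategy defines an exact polynomial.

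If the $p_i$ are independent with law $\nu$, the probability of obtaining the type $\tau$ is $\hat\nu^{k\tau}$ times the coefficient of $w^{k\tau}$. Choosing for $\nu$ a minimizer in $h(\tau)$ shows that this coefficient is at most $e^{kh(\tau)}$.

Choose $0<\theta<1/4$ such that $h$ changes by at most $\varepsilon$ over distance $9\theta$, and put $\ell=\lceil\theta k\rceil$. For each type $\sigma$ with $h(\sigma)\leqslant c+\varepsilon$, fix a minimizer $\mu^\sigma$ and a form $x^\sigma$ as in Lemma 5.1. Such types exist, because $h$ vanishes on unit masses. The strategy for $\sigma$ applies $x^\sigma$ to the first $\ell$ coordinates and continues as follows.

**Case (a).** If the empirical distribution of $R_1,\dots,R_\ell$ is within $\theta$ of $\sigma$, it applies $x^\sigma$ to all other coordinates.

**Case (b).** Otherwise it applies $\sum_pw_{\{p\}}$ to the next $\ell$ coordinates, which reveals their empirical distribution $\tilde\nu$. To the remaining coordinates it applies the form $x$ given by Lemma 5.2 for $\mu=(1-\theta)\tilde\nu+\theta/|P|$.

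Let the $p_i$ be independent with an arbitrary law $\nu$, and let $\tau$ be the resulting type. We claim that $h(\tau)\leqslant c+2\varepsilon$, except with a probability that is exponentially small in $k$, uniformly in $\nu$ and $\sigma$. All estimates in the next two paragraphs hold outside events of this size.

Imagine that $x^\sigma$ is applied to all $k$ coordinates. The empirical distributions of the first $\ell$ outcomes and of all $k$ outcomes are both within $\theta$ of $(x^\sigma_R\nu(R))_R$. So in Case (a) we have $\|\tau-\sigma\|\leqslant3\theta$, and the claim follows.

In Case (b) we have $\|\tilde\nu-\nu\|\leqslant\theta$, hence $\|\mu-\nu\|\leqslant3\theta$. Given the first $2\ell$ steps, the remaining factors are independent with law $(x_R\nu(R))_R$. Since $x$ is exact, this law is within $\|\mu-\nu\|$ of $(x_R\mu(R))_R$. Sampling contributes a further distance $\theta$, and the first $2\ell$ factors contribute at most $4\ell/k\leqslant5\theta$. So $\tau$ is within $9\theta$ of $(x_R\mu(R))_R$, and $h(\tau)\leqslant c_0+\varepsilon$. This proves the claim.

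For $\nu=\mu^\sigma$, the outcomes of $x^\sigma$ have law $\sigma$. Thus Case (b) is exponentially unlikely, and the resulting type is exactly $\sigma$ with probability at least $\frac12(k+1)^{-r}$. So the strategy for $\sigma$ gives $w^{k\sigma}$ a coefficient of at least $\frac12(k+1)^{-r}e^{kh(\sigma)}$.

Now average the polynomials of all these strategies. Delete the terms with $h(\tau)>c+2\varepsilon$, and then add $e^{kc}w^{k\tau}$ for every type with $h(\tau)>c+\varepsilon$. The result $g_k$ satisfies (3). For (4), let $\|t\|=1$ and $\nu=|t|$, so that $|\hat t|\leqslant\hat\nu$. The deleted terms contribute an exponentially small amount by the claim. The added terms contribute at most $(k+1)^re^{-\varepsilon k}$, because $\hat\nu^{k\tau}\leqslant e^{-kh(\tau)}$. $\square$

### 4.2 Proof of the main theorem

Fix $c>c_0$ and an integer $s\geqslant1$. Put $\varepsilon=(c-c_0)/(8s)$, and take $\delta$ and $g_k$ from Lemma 6. Throughout this subsection, $k=sj$ and $j$ is large.

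For each $R\in\mathcal S$ consider the partition of $P$ into $R$ and singletons. Let $q'$ be the average of the corresponding linear forms, and put $q=\frac12q'+\frac12\sum_pw_{\{p\}}$. Then $q$ is exact, all its coefficients $q_R$ are positive, and
$$q(|\hat t|)\geqslant\tfrac12\bigl(|t(P)|+\|t\|\bigr)\geqslant\sqrt{|t(P)|\,\|t\|}.\tag{5}$$
We will correct the polynomial $G_j=q^jg_k$. Its error is
$$E_j(t)=t(P)^{j+k}-G_j(\hat t)=t(P)^j\bigl(t(P)^k-g_k(\hat t)\bigr),$$
and we measure it against
$$\Psi(w)=q(|w|)\,\Phi_c(w)^s.$$
The factor $q^j$ damps the error at those complex $t$ for which (4) is too weak. The comparison of values at $w$ and at $|w|$ is familiar from the study of polynomials whose powers have positive coefficients; see [14].

**Lemma 7.** *For large $j$ and all $t\in\mathbb C^P$ we have $|E_j(t)|\leqslant e^{-\delta j/9}\,\Psi(\hat t)^j$.*

*Proof.* We may assume $t(P)\neq0$. Put $a=\|t\|/|t(P)|\geqslant1$, and write $\Phi_c$ for $\Phi_c(\hat t)$. By (5),
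$$|t(P)|^j\leqslant a^{-j/2}q(|\hat t|)^j.\tag{6}$$

**Case 1: $a\leqslant e^{\delta/2}$.** By (4) and Lemma 4,
$$|t(P)^k-g_k(\hat t)|\leqslant e^{-\delta k}a^k|t(P)|^k\leqslant e^{-\delta k/2}\Phi_c^k,$$
and the claim follows from (6).

**Case 2: $a>e^{\delta/2}$.** The function $c\mapsto\log\Phi_c$ is concave, being the maximum over $\tau$ of a function that is jointly concave in $(\tau,c)$. With Lemma 4 this gives
$$\frac{\Phi_{c+2\varepsilon}}{\Phi_c}\leqslant\left(\frac{\Phi_c}{\Phi_{c_0}}\right)^{2\varepsilon/(c-c_0)}\leqslant a^{1/(4s)}.$$
By Lemma 4 and the upper bound in (3),
$$|t(P)^k-g_k(\hat t)|\leqslant\Phi_c^k+2(k+1)^r\Phi_{c+2\varepsilon}^k\leqslant3(k+1)^ra^{j/4}\Phi_c^k.$$
Together with (6) we obtain $|E_j(t)|\leqslant3(k+1)^re^{-\delta j/8}\Psi(\hat t)^j$, which suffices. $\square$

For a vector $u$ of nonnegative integers indexed by $\mathcal S$, with sum $(s+1)j$, put
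$$M_u=\inf_{w>0}\frac{\Psi(w)^j}{w^u}.$$
The next two lemmas compare both the correction and the coefficients of $G_j$ with $M_u$. The first obtains corrections in all degrees from one holomorphic extension. Arguments of this kind are used for powers of line bundles in [2, 11].

**Lemma 8.** *There is a constant $K$ such that for all large $j$ there is a real homogeneous polynomial $f_j=\sum_uf_{j,u}w^u$ of degree $(s+1)j$ with*
$$f_j(\hat t)=E_j(t)\quad\text{for all }t,\qquad|f_{j,u}|\leqslant Ke^{-\delta j/10}M_u\quad\text{for all }u.$$

*Proof.* The function $|w|^\tau$ is continuous in $w$ and jointly upper semicontinuous in $(\tau,w)$, so $\Phi_c$ and $\Psi$ are continuous. Moreover, $\Psi$ is a nondecreasing function of the $|w_R|$, it is homogeneous of degree $s+1$, and $\log\Psi$ is convex in the variables $\log|w_R|$. Its sublevel sets are bounded, because $\Phi_c(w)\geqslant\max_R|w_R|$ and all $q_R$ are positive. Hence $\Omega=\{w:\Psi(w)<e^{\delta/9}\}$ is a logarithmically convex complete Reinhardt domain.

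Since $\mathcal S$ contains the singletons, $t\mapsto\hat t$ is an isomorphism onto a subspace $L$, and we regard $E_j$ as a polynomial on $L$. By Lemma 7, the sum of the $E_j$ over all large $j$ converges locally uniformly on $L\cap\Omega$. Extend it to a holomorphic function $F$ on $\Omega$. The homogeneous part $f_j$ of degree $(s+1)j$ in the Taylor series of $F$ restricts to $E_j$ on $L$.

Let $K$ be the maximum of $|F|$ on the compact set $\{\Psi\leqslant e^{\delta/10}\}$. If $w>0$ and $\Psi(w)=e^{\delta/10}$, this set contains the closed polydisc with radii $w$, and Cauchy's inequality gives $|f_{j,u}|w^u\leqslant K$. By homogeneity,
$$|f_{j,u}|w^u\leqslant Ke^{-\delta j/10}\Psi(w)^j\qquad\text{for all }w>0.$$
Finally, $E_j$ and the map $t\mapsto\hat t$ have real coefficients, so we may replace the $f_{j,u}$ by their real parts. $\square$

**Lemma 9.** *The coefficient of $w^u$ in $G_j$ is at least $e^{-o(j)}M_u$, uniformly in $u$.*

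*Proof.* The function $\psi(\sigma)=\sum_R\sigma_R\log(q_R/\sigma_R)$ is concave and continuous on $\Delta$. For $w>0$, Jensen's inequality gives $q(w)=\max_\sigma e^{\psi(\sigma)}w^\sigma$. Writing $w_R=e^{\xi_R}$, we obtain
$$\log M_u=\inf_\xi\ \max_{\sigma,\tau\in\Delta}\Bigl(j\psi(\sigma)+k\min\{h(\tau),c\}+\langle j\sigma+k\tau-u,\xi\rangle\Bigr).$$
By the minimax theorem there are $\sigma,\tau\in\Delta$ with
$$j\sigma+k\tau=u,\qquad\log M_u=j\psi(\sigma)+k\min\{h(\tau),c\}.$$
Round the entries of $k\tau$ up or down to get an integer vector $k\tau'$ with sum $k$. Since $u$ is integral and $k\tau\leqslant u$, the vector $j\sigma'=u-k\tau'$ is nonnegative and integral, with sum $j$. Both $\|\tau'-\tau\|$ and $\|\sigma'-\sigma\|$ are at most $r/j$.

The coefficient of $w^{j\sigma'}$ in $q^j$ is at least $(j+1)^{-r}e^{j\psi(\sigma')}$. We multiply this by the lower bound for $g_{k,\tau'}$ in (3). The claim follows from the uniform continuity of $\psi$ and $h$. $\square$

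**Theorem 3.** *For every binary matrix with a nonempty set $P$ of 1-entries,*
$$\lim_{k\to\infty}\pi^*(P^k)^{1/k}=\sup_{0\leqslant\eta<1}D_\eta(P).$$
*The same holds for every nonempty finite set $P$ with a family $\mathcal S$ of nonempty subsets that contains all singletons.*

*Proof.* Lemma 1 gives $\log\rho^*(P)\geqslant c_0$. By Lemmas 8 and 9, for large $j$ each $|f_{j,u}|$ is at most the coefficient of $w^u$ in $G_j$. So $G_j+f_j$ is exact, and (2) and (3) give
$$\pi^*\bigl(P^{(s+1)j}\bigr)\leqslant2G_j(1,\dots,1)\leqslant4(k+1)^r\,q(1,\dots,1)^j\,e^{k(c+2\varepsilon)}.$$
Letting $j\to\infty$, we obtain
$$\log\rho^*(P)\leqslant\frac{\log q(1,\dots,1)+sc+(c-c_0)/4}{s+1}.$$
Now let $s\to\infty$, and then $c\to c_0$. $\square$

**Corollary 1.** *The product of optimal rectangle decompositions of $P$ is optimal for **BSP-Relax** in every power if and only if $\sup_\eta D_\eta(P)=\pi(P)$. In that case it is also optimal for **BSP**.*

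The formula extends to products of different polygons.

**Corollary 2.** *For polygons $P_1,\dots,P_d$ we have $\rho^*(P_1\times\dots\times P_d)=\sup_\eta\prod_iD_\eta(P_i)$.*

*Proof.* By Theorem 3 it suffices to show $D_\eta(P\times Q)=D_\eta(P)D_\eta(Q)$ for set systems containing the singletons. Tensor products of feasible pairs are feasible, which gives one inequality. Conversely, let $(y,\mu)$ be optimal for $P\times Q$. For a fixed set $R$ in the family of $P$, inequality (1) applied on $Q$ gives
$$|y(R\times Q)|\leqslant D_\eta(Q)^{1-\eta}\mu(R\times Q)^\eta.$$
Applying (1) on $P$ now gives $y(P\times Q)\leqslant\bigl(D_\eta(P)D_\eta(Q)\bigr)^{1-\eta}\mu(P\times Q)^\eta$, and the claim follows from $y(P\times Q)=\mu(P\times Q)$. $\square$

The integer growth rate $\lim\pi(P^k)^{1/k}$ equals $\rho^*(P)$ for polygons without chords, and for the crosses with $m=n$ or $m\geqslant2n$. We do not know whether this holds for all polygons. It fails for general set systems: for the nonempty proper subsets of a 3-element set, $\pi^*(P^k)\leqslant(3/2)^k$, whereas $\pi(P^k)=2^k$ by [1].
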